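# From Persistently Exciting to Well-Conditioned Inputs for Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m$-dimensional input is persistently exciting of order $L$ for affine systems if its Hankel matrix of depth $L$, bordered by a row of ones, has full row rank. This takes only one sample more than the linear condition. We ask how well conditioned the bordered matrix can be, over all real inputs of a given length and with no amplitude constraint. Let $k\ge1$ be the number of samples beyond the linear minimum. Condition number one is attainable if and only if $k\ge L$. For a single input, the least condition number is $(2/\pi^2+o(1))\log(L/k)$ as $L/k\to\infty$, and centering the data does not lower the leading term. For two or more inputs, it is below $30$ for all $L$ and $k$, and it is $1+\Theta(1/m)$ when $k\le L/2$. For each fixed stable, controllable system and initial state, the same dichotomy holds for the input/state data matrix of the affine fundamental lemma, at the shortest length that the lemma allows.

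## 1 Introduction

The fundamental lemma [2] replaces a model of a controllable linear system by a Hankel matrix of measured data, provided that the input is persistently exciting. Padoan, Eising, and Markovsky [1] recently adapted this hypothesis to affine time-invariant systems. Their condition appends a row of ones to the Hankel matrix of the input and requires full row rank. One more row needs one more column, so in terms of rank the offset costs a single sample.

Computations with inexact data depend on the condition number as well as the rank. In the linear case this adds nothing to the required length: a train of pulses of minimal length has an orthogonal Hankel matrix. In the affine case the row of ones interacts with every other row, and the same pulses perform poorly. This raises a question: *how well conditioned can a short experiment on an affine system be?*

The answer depends on the number of inputs. With one input, every shortest persistently exciting sequence has a condition number that diverges with the order of excitation, and we find the optimal rate together with its constant. With two or more inputs, the obstruction disappears.

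*Related work.* Fundamental lemmas for affine systems appear in [1], [3], [4], with rank conditions as hypotheses. Quantitative versions of the linear lemma [5], [6] transfer singular value bounds from the input to the data, and [7] examines the effect of ill-conditioned inputs on predictive control. Shortest experiments for linear systems with exact data are determined in [8]. We are not aware of earlier bounds on the best conditioning that affine excitation of a given length permits.

For scalar inputs with values $\pm1$, condition number one corresponds to circulant partial Hadamard matrices with zero row sum, whose size is studied in [9], [10]. We therefore claim no novelty for the scalar case of the threshold $k\ge L$. Our single-input design comes from the Cauchy–Toeplitz matrix $(1/(i-j+\frac12))$, whose singular values were studied by Parter [11] and Tyrtyshnikov [12]. The logarithmic order of the condition number of that one matrix is known. Our main result is a lower bound for *every* input, with a matching constant.

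The proof of the lower bound draws on two classical ideas: the low displacement rank of inverse Hankel matrices [13], and Volterra operators with a skew-symmetric part of finite rank [14]. A related failure at a critical exponent occurs for exponential bases in Sobolev spaces [15]. The multi-input design uses the perturbation argument of Duffin and Eachus [16]; see [17] for a discrete Kadec theorem.

*Contributions.* Let $k\ge1$ count the samples beyond the linear minimum, and allow arbitrary real inputs. We prove: (i) that perfect conditioning is possible exactly when $k\ge L$, with an explicit gap below this threshold; (ii) sharp asymptotics of the least condition number for one input, uniformly in $1\le k\le L$; and (iii) a bound independent of $L$ and $k$ for $m\ge2$ inputs, whose distance from one has the optimal order in $m$ when $k\le L/2$. We then transfer the dichotomy to input/state data of stable, controllable systems.

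*Paper organization.* Section 2 formulates the problem. Section 3 states the results for inputs, and Section 4 applies them to the fundamental lemma. Sections 5, 6, and 7 contain a discussion, an example, and conclusions. Appendix A proves the single-input lower bound, and Appendix B proves the remaining results.

*Notation and terminology.* Sequences start at time $0$, $(\sigma u)(t)=u(t+1)$, and $\mathbb N=\{1,2,\dots\}$. The vector of ones is $\mathbf 1$. The Euclidean and spectral norms are written $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $M^\dagger$ is the pseudoinverse. If $M$ has full row rank, then $\kappa(M)=\|M\|\,\|M^\dagger\|$; otherwise $\kappa(M)=\infty$. Logarithms are natural. The letter $C$ denotes positive absolute constants that may change from line to line. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

## 2 A motivating problem in experiment design

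Let $u(0),\dots,u(T-1)\in\mathbb R^m$ and $N=T-L+1$. Define
$$
H_L(u)=\big(u(i+t)\big)_{0\le i<L,\;0\le t<N},\qquad 
G_L(u)=\begin{bmatrix}H_L(u)\\ \mathbf 1^\top\end{bmatrix}.
$$
Following [1], $u$ is *persistently exciting of order $L$ for the affine model class $\mathcal A$* if $G_L(u)$ has full row rank. For a trajectory of
$$
\sigma x=Ax+Bu+E,\qquad x(t)\in\mathbb R^n, \tag{1}
$$
define the input/state data matrix
$$
M_L(x,u)=\begin{bmatrix}x(0)\ \cdots\ x(N-1)\\ G_L(u)\end{bmatrix}.
$$

**Theorem 1** ([1, Theorem 8(i)]). If $(A,B)$ is controllable and $G_{n+L}(u)$ has full row rank, then $M_L(x,u)$ has full row rank.

The rank condition ensures that every trajectory of length $L$ is an affine combination of recorded ones. The condition number measures the sensitivity of such computations. For instance, suppose that the parameters $\vartheta$ of the finite impulse response model with offset $y=G_L(u)^\top\vartheta$ are estimated by least squares. Then $\kappa(G_L(u))$ is the worst-case ratio of the relative error in $\vartheta$ to the relative error in $y$.

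We measure the length of an experiment by its *surplus*
$$
k=N-mL,\qquad\text{so that}\qquad T=(m+1)L-1+k .
$$
For every $k\ge0$, the pulses $u(jL-1)=e_j$, $j=1,\dots,m$, with $u=0$ elsewhere, give $\kappa(H_L(u))=1$. The matrix $G_L(u)$ has $mL+1$ rows, so affine excitation requires $k\ge1$, that is, $T\ge(m+1)L$. (The count in [1, Section 6.2] omits this extra sample.) Our object of study is
$$
\kappa_{\mathcal A}(m,L,k)=\inf\big\{\kappa(G_L(u)) : u \text{ has length } (m+1)L-1+k\big\}.
$$

## 3 Conditioning of affine excitation

### 3.1 Perfect conditioning

We first determine when the rows of $G_L(u)$ can be orthogonal and of equal norm.

**Theorem 2 (Threshold for perfect conditioning).** Let $m,L,k\in\mathbb N$. If $k\ge L$, then some input satisfies $G_L(u)G_L(u)^\top=NI$. If $k<L$, then
$$
\kappa_{\mathcal A}(m,L,k)\ \ge\ 1+\frac{L-k}{8(mL+k)} .
$$

### 3.2 Single-input experiments

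A common way to handle an offset is to subtract from each row of $H_L(u)$ its mean. This gives $H_L(u)P$, where $P=I-\mathbf 1\mathbf 1^\top/N$.

**Lemma 1 (Centering).** Every input satisfies $\kappa(H_L(u)P)\le\kappa(G_L(u))$.

The left-hand side is unchanged when $u$ is rescaled or shifted by a constant. A lower bound on it therefore cannot be attributed to a poor choice of units or of operating point. The following is our main result.

**Theorem 3 (Logarithmic law for one input).** Let $m=1$, $1\le k\le L$, and $\lambda=\log(1+L/k)$. Then the following statements hold.

(i) Every input of length $2L-1+k$ satisfies
$$
\kappa(H_L(u)P)\ \ge\ \frac{2}{\pi^2}\lambda-C\sqrt\lambda .
$$

(ii) The input of length $2L-1+k$ defined by
$$
u(t)=\begin{cases}\dfrac{\sqrt L\,\lambda^{1/4}}{\pi(j+\frac12)}, & t=L-1-jk \text{ for some } j\in\mathbb Z,\\[2mm] 0,&\text{otherwise},\end{cases} \tag{2}
$$
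satisfies $\kappa(G_L(u))\le\frac{2}{\pi^2}\lambda+C\sqrt\lambda$.

Together with Lemma 1, this gives
$$
\kappa_{\mathcal A}(1,L,k)=\frac{2}{\pi^2}\lambda+O(\sqrt\lambda).
$$
In particular, scalar inputs can be uniformly well conditioned if and only if the surplus is at least a fixed fraction of $L$.

### 3.3 Multi-input experiments

For $m\ge2$, a surplus of one sample is enough. Set
$$
\alpha=\frac1{2(m+1)},\qquad \rho=N-2\alpha,\qquad \tau_j=\frac{jL\rho}{N-1},
$$
and define the components of the input by
$$
u_j(t)=\frac{(-1)^t}{\sqrt{N-1}}\sum_{r=1}^{N-1}\cos\frac{2\pi(r-N/2)(t-\tau_j)}{\rho},\qquad j=1,\dots,m. \tag{3}
$$

**Theorem 4 (Bounded conditioning for several inputs).** Let $m\ge2$ and $L,k\in\mathbb N$. The input (3) satisfies
$$
\kappa(G_L(u))\le\big(2e^{-\pi/(2m+2)}-1\big)^{-2}<30 .
$$
Moreover, if $k\le L/2$, then
$$
1+\frac1{16m+8}\ \le\ \kappa_{\mathcal A}(m,L,k)\ \le\ 1+\frac Cm .
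$$

## 4 Conditioning in the fundamental lemma

The hypothesis of Theorem 1 can first be met at $T=(m+1)(n+L)$. The dichotomy of Section 3 carries over to the data collected at this length.

**Theorem 5 (Input/state data).** Consider the system (1) with $(A,B)$ controllable and all eigenvalues of $A$ in the open unit disc, and fix $x(0)$. There is a constant $c$, depending only on $A$, $B$, $E$, and $x(0)$, such that
$$
\kappa(G_L(u))\le\kappa(M_L(x,u))\le c\,\kappa(G_{n+L}(u)) \tag{4}
$$
for all $L\in\mathbb N$ and all inputs of length $T\ge n+L$. Consequently, as $L\to\infty$, the infimum of $\kappa(M_L(x,u))$ over inputs of length $(m+1)(n+L)$ is of exact order $\log L$ if $m=1$, and is bounded if $m\ge2$.

The inputs that achieve these orders depend only on $m$ and $n+L$. The first inequality in (4) needs no assumption on the system. Hence the single-input lower bound also applies to inputs chosen online or with full knowledge of the model.

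## 5 Discussion

### 5.1 The offset as a state and as an input

In [1], an affine system is lifted to a linear system with one extra state, and the rank condition costs one extra sample. Theorem 2 gives a different count. Perfect conditioning requires $T\ge(m+2)L-1$, which is the minimal length of linear excitation with $m+1$ inputs. By this measure, the offset costs as much as a whole input channel.

### 5.2 Why one input is different

For $m=k=1$, the increments of $u$ form a square Hankel matrix, which is symmetric. This forces the pseudoinverse of $H_L(u)P$ to have a skew-symmetric part of rank at most two. Each of the roughly $\log L$ frequency scales between $1/L$ and $1$ contributes to that part. Since only two dimensions are available, the contributions add up in norm. Block Hankel matrices have no such symmetry.

The design (3) shows the same threshold from the other side. It makes room for the zero frequency by perturbing two Fourier grids, each by $1/(2(m+1))$ of its spacing. This is below Kadec's constant $1/4$ (see [17]) exactly when $m\ge2$.

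### 5.3 Scope of the results

The divergence in Theorem 3 is slow: the leading term is below $2$ for $L\le10^4$. We have not evaluated the constant in the error term. The bound $30$ in Theorem 4 is not optimized. The lower bounds remain valid under any input constraint, whereas our designs have peaks that grow with $L$.

## 6 Example

Let $m=k=1$, and apply the pulse at time $L-1$ that is optimal for linear systems. The square matrix $G_L(u)$ has a column of norm $1$ and a row of norm $\sqrt{L+1}$. Thus $\kappa(G_L(u))\ge\sqrt{L+1}$ for every pulse amplitude, compared with the logarithmic growth achieved by (2).

Now take $L=2$, where this bound is $\sqrt3$. The input (2) is proportional to $(1,3,-3,-1)$. For $u=\sqrt{3/22}\,(1,3,-3,-1)$, the eigenvalues of $G_2(u)G_2(u)^\top$ are $24/11$ and $3\pm\sqrt{3/11}$, so $\kappa(G_2(u))\approx1.27$. By Theorem 2, no input of length four attains the value one. With five samples, $u=\sqrt2\,(1,0,-1,0,1)$ gives $G_2(u)G_2(u)^\top=4I$.

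## 7 Conclusion

Affine excitation needs one sample more than linear excitation for full rank, and $L$ samples more for perfect conditioning. Between these lengths, the least condition number follows a sharp logarithmic law for one input and stays bounded for several inputs. Its exact asymptotic value for fixed $m\ge2$, and the optimum under an amplitude constraint, remain open.

## Appendix A. The lower bound for a single input

This appendix proves Theorem 3(i). Write $H=H_L(u)$, $G=G_L(u)$, and $\kappa=\kappa(HP)$, and note that $N=L+k\le2L$. The claim is trivial if $\kappa>\lambda$ or if $\lambda$ is bounded. We therefore assume that $\kappa\le\lambda$ and that $\lambda$ exceeds a large absolute constant. Rescale $u$ so that the singular values of $HP$ lie in $[1/\kappa,1]$. Set $\theta=1/(k\lambda^2)$, so that
$$
\theta k\kappa\le1/\lambda,\qquad \theta k\kappa^2\le1. \tag{5}
$$

Pad all vectors and matrices with zeros to size $2N$, with indices $0,\dots,2N-1$. Let $V_r$ be the space of vectors supported on $\{0,\dots,r-1\}$. Let $Z$ be the cyclic shift, $(Zf)(t)=f(t-1)$, and put $D=I-Z$. Then $D$ maps $V_{N-1}$ bijectively onto the zero-sum vectors in $V_N$. Define $X$, $Y$, and $K$ by
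$$
X=(HP)^\dagger=DY,\qquad \operatorname{im}Y\subseteq V_{N-1},\qquad K=HD .
$$
The $L$ nonzero singular values of $X$ lie in $[1,\kappa]$. Both $X$ and $Y$ vanish on $V_L^\perp$, and $HX=KY$ is the orthogonal projection onto $V_L$. With $\delta(s)=u(s)-u(s+1)$, every $f\in V_{N-1}$ satisfies
$$
\|Kf\|\le\|Df\|,\qquad (Kf)(i)=\sum_t\delta(i+t)f(t)\quad(0\le i<L), \tag{6}
$$
and hence
$$
(Kf)(i)=(Hf)(i)-(Hf)(i+1)\quad(0\le i\le L-2). \tag{7}
$$

The matrix $D$ is normal. Let $Q_I$ be the spectral projection of $|D|=(D^\top D)^{1/2}$ for an interval $I$, and write $Q=Q_{[0,\theta]}$. These projections are real and commute with $Z$.

**Lemma 2 (Approximate symmetry).** One has $\|Y-Y^\top\|\le Ck\kappa^2$. If $f\in V_{N-1}$ and $Kf=0$, then $\|f\|\le Ck\kappa\|Df\|$.

*Proof.* We first show that
$$
|\langle Kf,g\rangle-\langle f,Kg\rangle|\le40k\,\|Df\|\,\|Dg\|\qquad(f,g\in V_{N-1}). \tag{8}
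$$
Let $\mathcal E=\{L-k,\dots,N-2\}$, a set of $2k-1$ indices. Since $f(t)=-\sum_{s=t+1}^{N-1}(Df)(s)$, we have
$$
\|f|_{\mathcal E}\|\le2k\|Df\|. \tag{9}
$$
Let $\chi(t)=\min\{1,\max\{0,(L-1-t)/k\}\}$, and split $f=f^\circ+f'$ with $f^\circ=\chi f\in V_{L-1}$. Then $f'$ is supported on $\mathcal E$. By (9) and the product rule, $\|f'\|\le2k\|Df\|$ and $\|Df^\circ\|\le3\|Df\|$. Split $g$ in the same way.

Since $Dg^\circ\in V_L$, the vector $w=H^\top Dg^\circ$ has entries $w(t)=\sum_i\delta(i+t)g^\circ(i)$ for $0\le t<N$. Its first $L$ entries are those of $Kg^\circ$. Write $w=Pw+c\mathbf 1$ on $\{0,\dots,N-1\}$. Both $\|Pw\|$ and $\|Kg^\circ\|$ are at most $\|Dg^\circ\|$, so $|c|\sqrt L\le2\|Dg^\circ\|$. As $N\le2L$, it follows that $\|w\|\le3\|Dg^\circ\|\le9\|Dg\|$. By (6),
$$
\langle Kf,g\rangle=\sum_{i,t}\delta(i+t)g^\circ(i)f^\circ(t)+\langle f',w\rangle+\langle Kf,g'\rangle .
$$
The first term is symmetric in $f$ and $g$. The other two have total modulus at most $20k\|Df\|\|Dg\|$. This proves (8).

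Apply (8) to $f=Yy$ and $g=Yz$ with $y,z\in V_L$. It shows that the compression of $Y-Y^\top$ to $V_L$ has norm at most $40k\kappa^2$. By (9), the rows of $Y$ with index at least $L$ form a matrix of norm at most $2k\kappa$. This proves the first claim.

If $Kf=0$, then (8) with $g=Yz$ gives $|\langle f,z\rangle|\le40k\kappa\|Df\|\|z\|$ for all $z\in V_L$. The remaining entries of $f$ are controlled by (9). ∎

Consider the displacement matrix
$$
R=DY-YD^\top=X-X^\top+(Y^\top-Y)D^\top . \tag{10}
$$
Let $\mathcal W$ be the space of all $\varphi\in V_N$ such that $H\varphi$ is constant on $\{0,\dots,L-1\}$. It contains $\mathcal W_1=V_N\cap\ker G$ as a subspace of codimension at most two. Let $\Pi_1$ and $\Pi_0$ be the orthogonal projections onto $\mathcal W_1$ and $\mathcal W\ominus\mathcal W_1$, respectively.

**Lemma 3 (Rank two at low frequencies).** One has $\operatorname{im}R\subseteq\mathcal W$ and $\|Q\Pi_1\|_*\le C\theta k\kappa\le1$. Moreover, there is a real skew-symmetric matrix $\Omega$ of rank at most two such that
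$$
\|Q(X-X^\top)Q-\Omega\|\le C,\qquad\|QRQ-\Omega\|_*\le C .
$$

*Proof.* We have $Ry=Xy-YD^\top y$. For $0\le i\le L-2$, the difference between entries $i$ and $i+1$ of $HXy$ is $y(i)-y(i+1)$. By (7), the same is true of $HYD^\top y$. Hence $Ry\in\mathcal W$.

Every $\varphi\in\mathcal W_1$ equals $Df$ for a unique $f\in V_{N-1}$, and $Kf=0$. By (7), $f\in\mathcal W$. Lemma 2 therefore gives $\Pi_1=D(\Pi_0+\Pi_1)F$ for a matrix $F$ with $\|F\|\le Ck\kappa$. Since $\|QD\|\le\theta$,
$$
\|Q\Pi_1\|_*\le C\theta k\kappa\,\big(2+\|Q\Pi_1\|_*\big).
$$
By (5), the factor $C\theta k\kappa$ is small, and the bound on $\|Q\Pi_1\|_*$ follows.

Put $S=Q(X-X^\top)Q$. From (5), (10), and Lemma 2, we obtain $\|QRQ-S\|\le C$ and $\|RQ\|\le C\kappa$. The matrix $R_0=Q\Pi_0RQ$ has rank at most two, and
$$
\|QRQ-R_0\|_*\le\|Q\Pi_1\|_*\|RQ\|\le C .
$$
Thus the third singular value of $S$ is at most $C$. Let $\Omega$ retain only the largest $2\times2$ block in the real normal form of the skew-symmetric matrix $S$. Then $\|S-\Omega\|\le C$. The matrix $R_0-\Omega$ has rank at most four and norm at most $C$, so its nuclear norm is bounded as well. ∎

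**Lemma 4 (Contribution of a frequency band).** For every closed interval $I\subseteq[\lambda/N,\theta]$,
$$
\|Q_I\Omega Q_I\|_*\ \ge\ \frac2\pi\log\frac{\max I}{\min I}-C .
$$

*Proof.* By Lemma 3, it suffices to prove this with $R$ in place of $\Omega$. We may assume that $I=[a/2,2b]$ with $a\le b$. Put
$$
Q_\circ=Q_{[a,b]},\qquad Q_-=Q_{[0,a/2)},\qquad Q_+=Q_{(2b,2]},\qquad\widetilde Y=Y-Z^NYZ^N .
$$
Since $RZ=Y-ZYZ$, telescoping gives $\widetilde Y=\sum_{j=0}^{N-1}Z^jRZ^{j+1}$. Therefore
$$
\|Q_\circ\widetilde YQ_I\|_*\le N\|Q_IRQ_I\|_* . \tag{11}
$$

We next bound $\|Q_\circ\widetilde Y\|_*$ from below. The matrix $D\widetilde Y=X-Z^NXZ^N$ is block diagonal, and its nonzero singular values are at least one. Its pseudoinverse $W$ is thus a contraction. Moreover, $D\widetilde YW$ is the identity minus a projection $\Pi$, which consists of two diagonal copies of the projection onto $\mathcal W_1\oplus\mathbb R\mathbf 1$. By Lemma 3, $\|Q\Pi\|_*\le4$. Since $|D|^{-1}DQ_\circ$ is a contraction,
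$$
\|Q_\circ\widetilde Y\|_*\ge\operatorname{tr}\big(|D|^{-1}Q_\circ D\widetilde YW\big)\ge\operatorname{tr}\big(|D|^{-1}Q_\circ\big)-4/a .
$$
Here and below, inverses are taken on the range of the adjacent projection. For $0<p<N$, the matrix $|D|$ has the double eigenvalue $2\sin\frac{\pi p}{2N}\in[2p/N,\pi p/N]$. Summing over $Na/2\le p\le Nb/\pi$ and using $Na\ge2\lambda$ gives
$$
\|Q_\circ\widetilde Y\|_*\ge N\Big(\frac2\pi\log\frac ba-C\Big). \tag{12}
$$

It remains to bound $F_\pm=Q_\circ\widetilde YQ_\pm$. These matrices satisfy
$$
DF_\pm-F_\pm D^\top=Q_\circ(R-Z^NRZ^N)Q_\pm . \tag{13}
$$
By Lemma 3, every matrix $M$ satisfies $\|Q_\circ RM\|_*\le\|Q(\Pi_0+\Pi_1)\|_*\|RM\|\le3\|RM\|$. For $F_-$, equation (13) gives
$$
a\|F_-\|_*\le\|DF_-\|_*\le\tfrac a2\|F_-\|_*+6\|RQ_-\|\le\tfrac a2\|F_-\|_*+C\kappa .
$$
For $F_+$, multiply (13) on the right by $(D^\top)^{-1}Q_+$. By (10) and Lemma 2,
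$$
\|F_+\|_*\le\tfrac12\|F_+\|_*+6\|R(D^\top)^{-1}Q_+\|\le\tfrac12\|F_+\|_*+C(\kappa/b+k\kappa^2).
$$
Since $k\kappa b\le1$ and $\kappa\le\lambda\le Na$, we conclude that $\|F_\pm\|_*\le C\kappa/a\le CN$. Combining this with (11), (12), and $Q_\circ\widetilde Y=F_-+Q_\circ\widetilde YQ_I+F_+$ proves the lemma. ∎

*Proof of Theorem 3(i).* The interval $[\lambda/N,\theta]$ has logarithmic length $\lambda-3\log\lambda$. Let $q=\lceil\lambda^{1/3}\rceil$. Choose closed subintervals $I_1,\dots,I_q$ with $\min I_{j+1}=\lambda\max I_j$, each of logarithmic length
$$
\ell=\big(\lambda-(q+2)\log\lambda\big)/q .
$$
Write $Q_j=Q_{I_j}$ and $\Omega=UJU^\top$, where $U\in\mathbb R^{2N\times2}$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Put $\omega_j=\det(U^\top Q_jU)^{1/2}$. Then $\|Q_j\Omega Q_j\|_*=2\omega_j$, so Lemma 4 gives
$$
\omega_j\ge\omega:=\ell/\pi-C>0 .
$$

Write $U^\top Q_jU=\omega_jS_j^2$ with $S_j$ positive definite and $\det S_j=1$. The matrices $O_j=\omega_j^{-1/2}Q_jUS_j^{-1}$ have orthonormal columns and mutually orthogonal ranges, and $O_j^\top U=\omega_j^{1/2}S_j$. Define the $q\times q$ matrix $\Gamma$ by
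$$
\Gamma_{ij}=\tfrac12\operatorname{tr}(J^\top O_i^\top XO_j)=\tfrac12\sum_{r=1}^2(O_iJe_r)^\top X(O_je_r).
$$
It is the average of two matrices obtained by testing $X$ against orthonormal families. Hence $\|\Gamma\|\le\kappa$.

We have $J^\top S_iJ=S_i^{-1}$. Also $\operatorname{tr}(S_i^{-1}S_j)\ge2$, because the eigenvalues of $S_i^{-1}S_j$ are positive with product one. Lemma 3 therefore gives
$$
\Gamma_{ij}+\Gamma_{ji}=\tfrac12\operatorname{tr}\big(J^\top O_i^\top(X-X^\top)O_j\big)\ge\tfrac12\sqrt{\omega_i\omega_j}\operatorname{tr}(S_i^{-1}S_j)-C\ge\omega-C .
$$
By Lemma 2, $\|YQ_j\|\le\|Q_jY\|+Ck\kappa^2\le\kappa/\min I_j+Ck\kappa^2$. For $i<j$, this yields
$$
|\Gamma_{ij}|\le\|Q_iD\|\,\|YQ_j\|\le\kappa/\lambda+C\theta k\kappa^2\le C .
$$
Consequently $\Gamma_{ij}\ge\omega\Lambda_{ij}-C$ for all $i,j$, where $\Lambda_{ij}$ equals $1$, $\frac12$, or $0$ according as $i>j$, $i=j$, or $i<j$.

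The vectors with entries $v_j=\cos\frac{(2j-1)\pi}{4q}$ and $w_j=\sin\frac{(2j-1)\pi}{4q}$ are positive and have equal norms. Summing the cosines gives $\Lambda v=\frac12\cot(\frac{\pi}{4q})\,w$. Testing $\Gamma$ on these vectors, we obtain
$$
\kappa\ge\frac\omega2\cot\frac{\pi}{4q}-Cq\ge\frac2{\pi^2}\lambda-C\Big(q\log\lambda+\frac{\lambda}{q^2}\Big)\ge\frac2{\pi^2}\lambda-C\sqrt\lambda .\qquad∎
$$

## Appendix B. Proofs of the remaining results

*Proof of Theorem 2.* Suppose that $k\ge L$, so $N\ge(m+1)L$. Let $v_0,\dots,v_m\in\mathbb R^m$ be the columns of a matrix whose rows are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{m+1}$. Then $\sum v_j=0$ and $\sum v_jv_j^\top=I$. Let $u$ be $N$-periodic, with $u(jL)=\sqrt N v_j$ for $j=0,\dots,m$ and $u=0$ at all other residues. Distinct pulses are at cyclic distance at least $L$, so $G_L(u)G_L(u)^\top=NI$.

Now let $k<L$. Write $H=H_L(u)$, and let $0<a\le b$ be the extreme singular values of $G=G_L(u)$. The last row of $G$ shows that $a^2\le N$. The vector $\mu=H\mathbf 1$, with blocks $\mu_0,\dots,\mu_{L-1}$, is an off-diagonal block of $GG^\top-\frac12(a^2+b^2)I$. Hence $2\|\mu\|\le b^2-a^2$.

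Put $y(s)=\sum_{i=0}^{L-1}u(s+i)$ for $0\le s<N$. Summing the $L$ rows of $G$ that belong to each input channel gives $\sum_s\|y(s)\|^2\ge mLa^2$. For $0\le t<N$, let $f_t\in\mathbb R^N$ be the indicator of $\{t,\dots,t+L-1\}$ modulo $N$. Let $\eta_t$ be the vector with blocks $y((t+i)\bmod N)$, $0\le i<L$. If $t\le N-L$, then $Hf_t=\eta_t$. For the other $L-1$ values of $t$,
$$
(Hf_t)_i=\mu_i-\sum_{s=t+i+L-N}^{t+i-1}u(s)=(\eta_t)_i+\mu_i-\mu_{(t+i-N)\bmod L},
$$
so $\|\eta_t\|\le\|Hf_t\|+2\|\mu\|$. For every $t$, we have $\|Hf_t\|^2=\|Gf_t\|^2-L^2\le Lb^2-L^2$. Since $\sum_t\|\eta_t\|^2=L\sum_s\|y(s)\|^2$, it follows that
$$
mL^2a^2\le NLb^2-NL^2+L\big(2b\sqrt L\,(b^2-a^2)+(b^2-a^2)^2\big).
$$
Divide by $La^2$, and use $a^2\le N$ and $L\le N$. With $\kappa=b/a$, the result is
$$
L-k=(m+1)L-N\le N(\kappa-1)\,\kappa(\kappa+1)(\kappa+2).
$$
If $\kappa\le9/8$, then $\kappa(\kappa+1)(\kappa+2)<8$ and the claim follows. If $\kappa>9/8$, it holds because $L-k\le N$. ∎

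*Proof of Lemma 1.* Write $H=H_L(u)$ and $G=G_L(u)$, and assume that $G$ has full row rank. Clearly $\|HP\|\le\|G\|$. For every $\eta$,
$$
\|PH^\top\eta\|=\min_c\|H^\top\eta+c\mathbf 1\|\ge\|\eta\|/\|G^\dagger\| .\qquad∎
$$

The proof of Theorem 3(ii) rests on an explicit inverse.

**Lemma 5 (A bordered Cauchy matrix).** For $d\in\mathbb N$, let $\mathsf C_d$ have entries $1/(\pi(i-t+\frac12))$, where $0\le i<d$ and $0\le t\le d$. Put $h=\log(d+1)$. Then $\|\mathsf C_d\|\le1$, and $\left[\begin{smallmatrix}\mathsf C_d\\ \mathbf 1^\top\end{smallmatrix}\right]$ has an inverse $[\,W\ \ p\,]$, with last column $p$, such that
$$
\|W\|\le\frac2{\pi^2}h+C\sqrt h,\qquad\|p\|^2\le\frac{Ch}d .
$$

*Proof.* The numbers $1/(\pi(j+\frac12))$, $j\in\mathbb Z$, equal $\frac1{2\pi\mathrm i}\int_0^{2\pi}e^{\mathrm i(j+1/2)\phi}\,d\phi$. They are thus the Fourier coefficients of a unimodular function, and every Toeplitz matrix formed from them is a contraction.

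Put $x_i=i+\frac12$ and $a_t=\binom{2t}t4^{-t}$. Partial fractions give
$$
F(x):=\frac{\prod_{i=0}^{d-1}(x-x_i)}{\prod_{t=0}^d(x-t)}=\sum_{t=0}^d\frac{p_t}{x-t},\qquad p_t=a_ta_{d-t},\qquad\sum_tp_t=1 .
$$
Define
$$
q_i=-\frac1{F'(x_i)}=(i+1)a_{i+1}\,(d-i)a_{d-i},\qquad W_{ti}=\frac{\pi p_tq_i}{x_i-t}.
$$
From $F(x_i)=0$ we get $\mathsf C_dp=0$ and $\mathbf 1^\top W=0$. The sum $\sum_tp_t/((x_i-t)(x_j-t))$ is zero for $i\ne j$ and equals $-F'(x_i)$ for $i=j$. Hence $\mathsf C_dW=I$. Stirling's formula gives $a_t=(\pi(t+1))^{-1/2}(1+O(1/(t+1)))$, and the bound on $p$ follows.

Split $W$ into four blocks according to whether $t\le d/2$ and whether $x_i\le d/2$. The reflection $(t,x_i)\mapsto(d-t,d-x_i)$ only changes the sign of $W$, so it suffices to consider $t\le d/2$. The entries with $x_i\ge d/2$ have squared Frobenius norm at most
$$
C\sum_{t\le d/2}\frac d{t+1}\sum_{x_i\ge d/2}\frac1{(x_i-t)^2}\le C\sum_{t\le d/2}\frac{d}{(t+1)(d/2-t+1)}\le Ch .
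$$
For $x_i\le d/2$, put $s=t+1$, $j=i+1$, and $\Delta=j-s+\frac12$. By Stirling's formula,
$$
W_{ti}=W^\circ_{sj}\Big(1+O\Big(\frac1s+\frac1j+\frac{|\Delta|}d\Big)\Big),\qquad W^\circ_{sj}=\frac{\sqrt{j/s}}{\pi\Delta}.
$$
The squared Frobenius norm of the error is at most
$$
C\sum_{s,j\le d+1}\Big(\frac j{s^3\Delta^2}+\frac1{sj\Delta^2}+\frac j{sd^2}\Big)\le Ch .
$$
Thus $\|W\|\le\|W^\circ\|+C\sqrt h$, where $W^\circ$ is indexed by $1\le s,j\le d+1$. Finally,
$$
W^\circ_{sj}-\frac1{\pi\Delta}=\frac{j-s}{\pi\Delta\sqrt s\,(\sqrt s+\sqrt j)} .
$$
The subtracted matrix is a contraction. The right-hand side is nonnegative, at most $2/(\pi s)$ for $j\le s$, and at most $1/(\pi\sqrt{sj})$ for $j>s$. The part with $j\le s$ has norm at most $4/\pi$, by Hardy's inequality.

For the part with $j>s$, recall that the Volterra integration operator on an interval of length $l$ has norm $2l/\pi$. Compress it to the normalized indicators of consecutive intervals of lengths $1,\frac12,\dots,\frac1{d+1}$. The resulting matrix is nonnegative, with entries $1/\sqrt{sj}$ on one side of the diagonal. Hence this part has norm at most $\frac2{\pi^2}(h+1)$. ∎

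*Proof of Theorem 3(ii).* Divide $G_L(u)$ by $\sqrt L\lambda^{1/4}$, and reverse the order of its first $L$ rows. Group these rows, and all columns, by their residues modulo $k$. The Hankel part becomes a direct sum of $k$ matrices $\mathsf C_d$ with $d\in\{\lfloor L/k\rfloor,\lceil L/k\rceil\}$.

Put $\gamma^2=k/(L\sqrt\lambda)$, and consider the direct sum of the square blocks $\left[\begin{smallmatrix}\mathsf C_d\\ \gamma\mathbf 1^\top\end{smallmatrix}\right]$. Our matrix arises from it by replacing the $k$ bordering rows with their sum divided by $\sqrt k$. This is left multiplication by a matrix with orthonormal rows, which does not increase the condition number.

By Lemma 5, each block has squared norm at most $1+\gamma^2(d+1)\le1+3/\sqrt\lambda$. Since $\log(d+1)\le\lambda+\log2$ and $\lambda\ge\log2$, its inverse has squared norm at most
$$
\|W\|^2+\frac{\|p\|^2}{\gamma^2}\le\Big(\frac2{\pi^2}\lambda+C\sqrt\lambda\Big)^2+C\lambda^{3/2}.
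$$
Multiplying the two bounds and taking the square root proves the claim. ∎

The next lemma is a finite form of the argument in [16]. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

**Lemma 6 (Perturbed Fourier matrices).** Let $n_1,\dots,n_r$ be integers that are distinct modulo $d$. Suppose that the real numbers $x_p-n_p$ all lie in one interval of length $2\alpha$, where $e^{\pi\alpha}<2$. Then the singular values of $\big(d^{-1/2}\mathrm e(x_pt/d)\big)_{1\le p\le r,\,0\le t<d}$ lie in $[2-e^{\pi\alpha},e^{\pi\alpha}]$.

*Proof.* Write $x_p=n_p+c+\delta_p$ with $|\delta_p|\le\alpha$. Up to unimodular row and column factors, the entries are $F_{pt}\,\mathrm e(\delta_p(t/d-\frac12))$, where $F=(d^{-1/2}\mathrm e(n_pt/d))$ has orthonormal rows. Expanding the second factor gives the matrix
$$
\sum_{l\ge0}\frac1{l!}\operatorname{diag}(\delta_p)^l\,F\,\operatorname{diag}\big(2\pi\mathrm i(t/d-\tfrac12)\big)^l .
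$$
Its distance from $F$ is at most $e^{\pi\alpha}-1$. ∎

*Proof of Theorem 4.* By the symmetry $r\mapsto N-r$, the cosines in (3) may be replaced by complex exponentials. Hence
$$
u_j(i+t)=\sum_{r=1}^{N-1}V_{(i,j),r}\;\mathrm e(\xi_rt/N),\qquad V_{(i,j),r}=\frac{(-1)^i}{\sqrt{N-1}}\;\mathrm e\Big(\frac{(r-N/2)\,x_{ij}}{N-1}\Big),
$$
where
$$
\xi_r=r+\frac{2\alpha(r-N/2)}\rho,\qquad x_{ij}=i-jL-\frac{2\alpha mi}\rho .
$$
Set $\xi_0=0$ and $\Phi=(\mathrm e(\xi_rt/N))_{0\le r,t<N}$. After the row of ones is moved to the top, $G_L(u)$ equals $\operatorname{diag}(1,V)\,\Phi$.

We have $|\xi_r-r|\le\alpha$ and $0\le2\alpha mi/\rho\le2\alpha$. The integers $i-jL$ are distinct modulo $N-1$, since $mL\le N-1$. Also $e^{\pi\alpha}\le e^{\pi/6}<2$. Lemma 6 thus applies to $\Phi/\sqrt N$ and, up to unimodular row factors, to $V$. Both factors have condition number at most $(2e^{-\pi\alpha}-1)^{-1}$.

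The square of this bound decreases with $m$, is below $29.3$ at $m=2$, and is $1+O(1/m)$. The lower bound for $k\le L/2$ follows from Theorem 2. ∎

*Proof of Theorem 5.* The matrix $G_L(u)$ consists of rows of $M_L(x,u)$, which gives the first inequality in (4).

For the second, assume that $G'=G_{n+L}(u)$ has full row rank. Subtracting the equilibrium $(I-A)^{-1}E$ from the state is a row operation whose condition number does not depend on $L$. We may therefore take $E=0$.

As in [6], we eliminate the state with the characteristic polynomial $p$ of $A$. Let $r=[\,\nu\ \ \eta\ \ \epsilon\,]\,M_L(x,u)$, and identify $\eta$ with the polynomial $\sum_{i<L}\eta_iz^i$. Then
$$
p(\sigma)r=[\,\zeta\ \ p(1)\epsilon\,]\,G',\qquad\zeta(z)=p(z)\big(\nu(zI-A)^{-1}B+\eta(z)\big),
$$
where $\zeta$ is a polynomial of degree less than $n+L$. On the unit circle, $|p|$ has a positive minimum $p_0$, and the expansion of $(zI-A)^{-1}$ contains only negative powers of $z$. By Parseval's identity,
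$$
\|\zeta\|^2+p(1)^2\epsilon^2\ge p_0^2\Big(\sum_{j\ge0}\|\nu A^jB\|^2+\|\eta\|^2+\epsilon^2\Big).
$$
By controllability, the sum is a positive definite form in $\nu$. Also, $\|p(\sigma)r\|$ is at most $\|r\|$ times the sum of the moduli of the coefficients of $p$. Hence $\|M_L(x,u)^\dagger\|\le c_1\|G'^\dagger\|$, with $c_1$ depending only on $A$ and $B$.

The matrix $G'$ has $N-n>n$ columns. The first $N-n$ and the last $N-n$ columns of $G_L(u)$ are submatrices of $G'$, so $1\le\|G_L(u)\|\le\sqrt2\,\|G'\|$. The samples $u(0),\dots,u(N-1)$ have Euclidean norm at most $\sqrt m\,\|G_L(u)\|$. By stability, the state rows then have norm at most $c_2(\|x(0)\|+\|G_L(u)\|)$, with $c_2$ depending only on $A$ and $B$. This proves (4).

Finally, let $T=(m+1)(n+L)$. The surplus is $1$ at depth $n+L$ and $(m+1)n+1$ at depth $L$. The last claim follows from (4), Lemma 1, and Theorems 3 and 4. ∎
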